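\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\bbr{\mathbb{R}}
\def\bbc{\mathbb{C}}
\def\bbz{\mathbb{Z}}
\def\bbq{\mathbb{Q}}

\begin{document}

\title{\bf A torsion burst in rank one tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\noindent
{\bf Abstract.}
We reveal, one at a time, independent uniformly random entries of a rank one $n\times n\times n$ tensor with nonzero entries, and count the connected components of the set of its complex rank one completions with nonzero entries. There is a critical number of observations $c^*n$, where $c^*\approx 2.754$. At any fixed smaller density the set is connected with high probability. At any fixed larger density the components differ only by signs, and there are $2^X$ of them, with $X$ asymptotically Poisson. At the critical density the number of components reaches $e^{(\gamma+o(1))n}$ with high probability, for a constant $\gamma>0$. This proves, for random tripartite hypergraphs, the ``torsion burst'' that has been seen in experiments on sparse random complexes and hypergraphs.

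\section{Introduction}

For a partially observed matrix of rank one with nonzero entries, a locally unique completion is globally unique \cite{KTT}. For tensors this fails. Singh, Shapiro and Zhang \cite{SSZ} gave $3\times3\times3$ examples in which local uniqueness, uniqueness over $\bbr$ and uniqueness over $\bbc$ all differ. The difference is measured by a finite abelian group, the torsion of the cokernel of the incidence matrix of the pattern (cf.\ \cite{KKKR}). It is natural to ask whether this group is ever nontrivial for typical patterns, and how large it can be. The results on random patterns in \cite{GL,HT} concern recovery of the whole tensor, which needs about $n\log n$ observations.

In this paper we follow the group through the sampling process for $n\times n\times n$ tensors. At each fixed density other than a critical one, real and complex uniqueness of entries agree with high probability. At the critical density they are exponentially far apart. At some moment a subtensor of linear size has finitely many completions, exponentially many over $\bbc$ but only subexponentially many over $\bbr$.

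A short-lived appearance of enormous torsion was found experimentally in random simplicial complexes, where it is called the torsion burst \cite{KLNP,LP}. \L uczak and Peled \cite{LP} conjectured that there is no torsion away from the critical density. Newman \cite{New} studied the corresponding question for a signed incidence matrix of a random hypergraph, and proved absence of torsion when the number of edges is superlinear. We know of no earlier proof that a burst occurs in any of these models. For our model we prove that it occurs and that its size has an exponential rate. We also find the limit law of the torsion at every other constant density. Above the critical density this law is not trivial.

Several tools are borrowed. Treating all primes at once by a determinant bound and extra random rows follows \cite{HKP,LP,New}. Small singular values are reduced to distances as in \cite{RV}. The use of rare rows with many entries to gain anticoncentration comes from \cite{FKSS,SSS}. All our rows have three entries, so we produce long rows by elimination. The main step is to show that an approximate dependency cannot avoid these rows (Proposition \ref{pr-long}).

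\section{Tensor completion from random observations}

Let $Q=a\circ b\circ c\in\bbc^{n\times n\times n}$ have nonzero entries. We observe its entries at independent uniform positions $e_1,e_2,\ldots\in[n]^3$. A {\em solution} at time $m$ is a complex rank one tensor with nonzero entries that agrees with $Q$ at $e_1,\ldots,e_m$.

Let $A_m$ be the $m\times 3n$ matrix of the system
\begin{equation}\label{hom}
x_i+y_j+z_k=0,\qquad (i,j,k)=e_1,\ldots,e_m .
\end{equation}
Its columns form three {\em modes}. A {\em gauge vector} is a vector that is constant on each mode, with the three constants summing to zero.

For an integer matrix $B$ with $N$ columns, let $T(B)$ be the torsion subgroup of the quotient of $\bbz^N$ by the row lattice. Its order is the greatest common divisor of the minors of size ${\rm rank}\,B$. The solutions of $Bu=0$ with values in the group $\bbc^*$ form the product of a connected torus and a copy of $T(B)$. Put $T_m=T(A_m)$.

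Dividing the factors of a solution by those of $Q$ gives a $\bbc^*$-valued solution of \eqref{hom}, defined up to gauge. Hence the set of solutions has exactly $|T_m|$ connected components. If $T_m=0$, every entry with finitely many possible values has only one. If $T_m$ is a power of $\bbz/2$, every such entry is determined up to sign. In that case, for real $Q$, each component contains a real tensor, so an entry is determined over $\bbr$ if and only if it is determined over $\bbc$.

For a density $c\ge 5/2$ let $\mu=\mu(c)$ be the larger root of $c=\mu/(1-e^{-\mu})^2$, and put
\begin{equation}\label{par}
\bar M(c)=\mu(1-e^{-\mu}),\quad \bar N(c)=3(1-e^{-\mu}-\mu e^{-\mu}),\quad q=\frac{\mu}{e^\mu-1}<\frac12 .
\end{equation}
The ratio $3\bar M/\bar N$ is the mean of a Poisson variable conditioned to be at least two, so it increases with $c$. Define $c^*$ by $\bar M(c^*)=\bar N(c^*)$. Then $\mu(c^*)\approx2.149$ and $c^*\approx 2.754$, three times the 3-XORSAT threshold \cite{DM}. We write whp for ``with probability tending to one as $n\to\infty$''.

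\begin{theorem}\label{main}
There is a constant $\gamma>0$ for which the following holds.
\begin{itemize}
\item[(i)] If $c<c^*$, then whp $T_m=0$ for all $m\le cn$.
\item[(ii)] We have $n^{-1}\log\max_m|T_m|\to\gamma$ in probability. Moreover, whp there are a time $m=c^*n+o(n)$ and sets $I_1,I_2,I_3\subset[n]$, each of size at least $n/3$, such that the solutions have exactly $e^{(\gamma+o(1))n}$ distinct restrictions to $I_1\times I_2\times I_3$. If $Q$ is real, only $e^{o(n)}$ of these restrictions are real.
\item[(iii)] If $c>c^*$ is fixed and $m=\lfloor cn\rfloor$, then whp $T_m\cong(\bbz/2)^X$, where $X$ converges in law to a Poisson variable with mean
$\frac12\,{\rm artanh}(2q)-{\rm artanh}(q)$.
\end{itemize}
\end{theorem}

Parts (i) and (iii) are proved in Section \ref{sec-off}, and part (ii) in Sections \ref{sec-crit} and \ref{sec-count}. The letter $C$ denotes constants independent of $n$, and we omit immaterial rounding.

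\section{The reduced system}

\subsection{The core}

The {\em degree} of a column is its number of ones. Repeatedly delete a column of degree one together with its row, and delete columns of degree zero. The remaining matrix is the {\em core}. These operations change neither the torsion nor the dependencies among the rows.

Let $M$ and $N$ be the numbers of rows and columns of the core. Both are nondecreasing in $m$. By \cite{BWZ}, for $m=cn$ with $c\ge5/2$, whp
\begin{equation}\label{size}
M=\bar M(c)n+o(n),\qquad N=\bar N(c)n+o(n).
\end{equation}
Each mode contains $N/3+o(n)$ of these columns, since a large fixed number of deletion rounds gives the corresponding upper bound in each mode.

Replace the core at time $m$ by any other pattern on the same rows and columns with all degrees at least two. This changes the row and column sets of the core at no time $m'\ge m$. Therefore, conditionally on all these sets, the core at time $m$ is uniformly distributed. We call a matrix with this law, and with sizes as above, a {\em uniform core}.

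\subsection{Elimination of columns of degree two}

Call a column of the core a {\em link} if its degree is two, and {\em heavy} otherwise. The links are the edges of a graph whose vertices are the rows. A {\em component} means a component of this graph. A {\em leg} of a component is an incidence between one of its rows and a heavy column.

For each bipartite component, add its rows with alternating signs. The links cancel. The resulting rows, restricted to the heavy columns, form the {\em reduced matrix} $R$. It annihilates gauge vectors. A vector $\omega$ indexed by the rows of $R$ lifts, with these signs, to a vector $\tilde\omega$ indexed by the rows of $A_m$. We have
\begin{equation}\label{lift}
A_m^\top\tilde\omega=R^\top\omega,\qquad \|\tilde\omega\|_1\ge\|\omega\|_1 ,
\end{equation}
where $R^\top\omega$ is extended by zeros. Every real dependency among the rows of $A_m$ is such a lift.

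Suppose that each component has at most one cycle, and that there are $X$ odd and $Y$ even cycles. The number of tree components is $M$ minus the number of links, so
\begin{equation}\label{excess}
\#\{\text{rows of }R\}-\#\{\text{columns of }R\}=M-N+Y .
\end{equation}
Fix values in $\bbc^*$ on the heavy columns. The equations of a bipartite component can be solved for its links exactly when its row of $R$ is satisfied. The equations of a nonbipartite component can always be solved. The solution is unique for a tree. It has one free parameter for an even cycle, and two possible values for an odd cycle. This gives the following.

\begin{proposition}\label{pr-red}
Suppose that each component has at most one cycle. Then every $\bbc^*$-valued solution of $Ru=0$ extends to a solution of \eqref{hom}, and
$|T(R)|\le|T_m|\le2^X|T(R)|$.
If $T(R)=0$ and the real kernel of $R$ is the gauge space, then $T_m\cong(\bbz/2)^X$.
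\end{proposition}

\subsection{Local structure and expansion}

In a uniform core the three modes are independent. In each mode the degrees are independent Poisson variables conditioned to be at least two and conditioned on their sum. Given the degrees, the incidences are matched to the rows uniformly. In particular, the links form three independent uniform partial matchings of the rows, each covering a fraction $q+o(1)$. Exploration of a component has mean offspring $2q+o(1)<1$. The standard exploration and factorial moment arguments for configuration models give the following facts.

\begin{itemize}
\item[(P1)] Whp each component has at most one cycle, and components with a cycle contain at most $\log n$ rows in total. The numbers $X$ and $Y$ are asymptotically Poisson. Cycles of length $k\ge2$ contribute $q^k(2^k+2(-1)^k)/(2k)$ to the means. Indeed, two given rows are linked in a given mode with probability $(q+o(1))/M$, and a $k$-cycle has $2^k+2(-1)^k$ proper edge colorings by three modes.

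\item[(P2)] Whp the empirical distributions of degrees and of component sizes have a bounded exponential moment. By Jensen's inequality, any $s\le n/2$ columns or components carry at most $Cs\log(n/s)$ legs.

\item[(P3)] The bipartite graph of $R$, with one edge for each leg, converges locally in probability to a bipartite Galton--Watson tree. The generating functions for the number of further legs, at a column and at a row reached along a leg, are
\begin{equation}\label{pgf}
\hat D(x)=\frac{e^{\mu x}-1-\mu x}{e^\mu-1-\mu},\qquad \hat K(x)=h(x)^2,
\end{equation}
where $h(x)\in[0,1]$ solves $h=qh^2+(1-q)x$.
\end{itemize}

Let $S$ be a set of $s\le\delta n$ heavy columns, with $\delta$ small. Fix the components and the degrees, and expose the legs at $S$ one at a time. Call a leg a {\em repeat} if it reaches a component that has a cycle or has already been reached. The number of repeats does not depend on the order.

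By (P1) and (P2) there are at most $Cs\log(n/s)$ legs to expose. Each is a repeat with conditional probability at most $C(s/n)\log^2(n/s)$. So the probability that some $S$ has more than $1.1|S|$ repeats is at most
\[
o(1)+\sum_{1\le s\le\delta n}\Big(\frac{3en}{s}\Big)^s\Big(C\,\frac sn\log^3\frac ns\Big)^{1.1s}=o(1).
\]
The same computation applies to sets of rows of $A_{3n}$, where a repeat is an incidence with a column already reached.

Now let $u$ assign elements of a normed space to the heavy columns. Let $S$ consist of the $\delta n$ columns of largest norm, in decreasing order, and let $u^*$ be the largest norm outside $S$. Let $r_v$ be the number of repeats at $v$ in this order. In each tree row that meets $S$, bound the norm of $Ru$ from below by the first term minus all the others. Summing over these rows gives
\[
\|Ru\|_1\ge\sum_{v\in S}(\deg v-2r_v)\|u_v\|-Cnu^* .
\]
Here $\|\cdot\|_1$ is the sum of the norms of the coordinates. The first $k$ coefficients sum to at least $3k-2.2k$. By summation by parts, the sum over $S$ is at least $0.8\sum_{v\in S}\|u_v\|$. This is the expander argument of \cite{BGIKS}. It also works over any field, with the norm equal to one on nonzero elements. We have shown the following.

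\begin{proposition}\label{pr-spread}
For a uniform core there are $\delta,C>0$ such that whp
\begin{equation}\label{spread}
\|u\|_1\le C(\|Ru\|_1+nu^*)\quad\text{for all }u .
\end{equation}
Whp every set of $s\le\delta n$ heavy columns meets at least $1.9s$ rows of $R$, and over every field each nonzero vector in the kernel of $R$ has more than $\delta n$ nonzero entries. These conclusions survive deletion of one-row components, provided all heavy columns keep degree at least three. They also hold with $A_m^\top$ in place of $R$, for all $m\le 3n$.
\end{proposition}

\section{Solutions away from the critical density}\label{sec-off}

We use two results on sparse matrices over a fixed finite field \cite{ACGM,CEGHR}.
\begin{itemize}
\item Take $cn$ independent rows, $c\ge 5/2$, each with three ones placed uniformly among $3n$ columns without regard to modes. Whp the space of row dependencies has dimension $(\bar M(c)-\bar N(c))_+n+o(n)$.
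\item Call a column {\em frozen} if its unit vector lies in the row space. For every $\zeta>0$ there is $\Theta$ with the following property. Append to any matrix with sufficiently many columns $\theta$ uniformly random unit rows, with $\theta$ uniform in $[\Theta]$. Then the expected fraction of triples of columns that support a vector of the row space with a nonzero unfrozen coordinate is at most $\zeta$.
\end{itemize}

Start with the first model, append the unit rows, and replace the other rows one at a time by rows of our model. Suppose that, without the row being replaced, the fractions of frozen columns in the modes are $\alpha_1,\alpha_2,\alpha_3$. Up to an expected error $O(\zeta)+o(1)$, the new row lies in the span of the others with probability $\alpha_1\alpha_2\alpha_3$. For the old row this probability is $((\alpha_1+\alpha_2+\alpha_3)/3)^3$, which is at least as large. So the expected rank falls by at most $O(\zeta n)$ in total.

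On the other hand, the core always has at least $(M-N)_+$ independent dependencies. Hence for each fixed prime $p$, whp
\begin{equation}\label{null}
\dim\ker A_{cn}^\top=(\bar M(c)-\bar N(c))_+\,n+o(n)\quad\text{over }GF(p).
\end{equation}

\begin{proposition}\label{pr-primes}
Let $B$ be an integer matrix with $O(n)$ columns, whose entries have total absolute value $O(n)$, and whose kernel has dimension $o(n)$ over each fixed $GF(p)$. For $\mathbb F=\bbq$ and each $\mathbb F=GF(p)$, let $G_{\mathbb F}$ be a subspace of the kernel, of dimension independent of $\mathbb F$. Append $\e n$ independent integer rows of bounded norm that annihilate every $G_{\mathbb F}$. Suppose that each kernel vector outside $G_{\mathbb F}$ violates each new row with probability at least $\rho$, where $\e,\rho>0$ are fixed. Then whp the new kernel is $G_{\mathbb F}$ for all these fields simultaneously.
\end{proposition}

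\begin{proof}
By Hadamard's inequality $|T(B)|\le C^n$. So the nullity over $GF(p)$ exceeds the rational nullity by at most $Cn/\log p$. Thus for large $n$ the nullity is at most $\e\rho n/4$ over all the fields.

Fix one field. Each new row lowers the nullity with probability at least $\rho$, until $G_{\mathbb F}$ is reached. Half of the new rows therefore suffice, except with probability $e^{-\Omega(n)}$. Use the first half for $\bbq$. After that, only the $O(n)$ primes dividing the order of the torsion of the resulting matrix remain. Use the second half for these primes, with a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Choose $c'$ with $\max(c,5/2)<c'<c^*$, and condition on the unordered rows of $A_{c'n}$. Take $B=A_{c'n}^\top$ and $G_{\mathbb F}=0$. Deleting an observation amounts to appending its unit vector to $B$. The last $(c'-c)n$ observations can be coupled to contain that many independent uniform choices.

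By \eqref{null} and Proposition \ref{pr-spread}, Proposition \ref{pr-primes} applies. So whp the rows of $A_{cn}$ are independent modulo every prime. The same then holds for each $A_m$ with $m\le cn$, which gives $T_m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $m'=(c-\e)n$, with $\e$ small and $c-\e>c^*$. Call a column {\em safe} if it is heavy at time $m'$. By \eqref{size}, all but $O(\e n)$ of the heavy columns at time $m$ are safe. Hide the observations between $m'$ and $m$ whose three columns are safe, and reveal the rest. Whp there are $\Omega(n)$ hidden rows. They are independent uniform safe triples.

Each hidden row is a one-row component at time $m$. Let $B$ be $R$ without these rows. All heavy columns keep degree at least three, so Proposition \ref{pr-spread} applies to $B$.

By \eqref{null}, the cores at times $m'$ and $m$ have kernels of dimension $o(n)$ over each fixed $GF(p)$. The hidden rows are supported on the earlier core, so they contribute only $o(n)$ to the rank. Eliminating links changes the nullity by at most the number of cycles. Hence $B$ has nullity $o(n)$.

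Suppose that $u\in\ker B$ satisfies all but a fraction $\rho<1/4$ of the safe triples. In each mode, $u$ is then constant outside a fraction $\rho$ of the safe columns, and the three constants sum to zero. For small $\rho$ and $\e$, it differs from a gauge vector in at most $\delta n$ places. By Proposition \ref{pr-spread} it equals that vector.

Proposition \ref{pr-primes} now shows that whp the kernel of $R$ is the gauge space over $\bbq$ and over every $GF(p)$. By Proposition \ref{pr-red}, $T_m\cong(\bbz/2)^X$. Summing (P1) over odd $k$ gives the stated mean.
\end{proof}

\section{The critical density}\label{sec-crit}

\subsection{The moment when the reduced system is square}

Call $R$ {\em square} if it has exactly two more columns than rows. It is then a square matrix on the orthogonal complement of the gauge space.

For a fixed integer $i\ge0$, let $\tau_i$ be the largest $m\le 3n$ at which $M-N\le-2-i$. By \eqref{size} and the monotonicity of $M$ and $N$, whp $\tau_i=c^*n+o(n)$. Removing one observation lowers $M-N$ by at most one, so $M-N=-2-i$ at time $\tau_i$. The event $\tau_i=m$ depends only on the core sizes at times at least $m$. Hence the core at time $\tau_i$ is a uniform core.

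Run time backwards from $\tau_i$. The next row deleted from the core is uniform among its rows. By (P1) and (P3), whp it lies in a tree component whose legs reach distinct columns. Then exactly this component disappears, $M-N$ falls by one, and no cycle is destroyed.

Let $Y_i$ be the number of even cycles at time $\tau_i$. For fixed $J$, whp $Y_0\le\cdots\le Y_J$. Thus the sequence $Y_i-i$ starts nonnegative and falls by at most one in each step. It takes the value zero if $Y_J\le J$. The limit law of $Y_J$ does not depend on $J$. In view of \eqref{excess}, we obtain the following.

\begin{proposition}\label{pr-square}
For every $\zeta>0$ there is $J$ such that, with probability at least $1-\zeta-o(1)$, the reduced matrix is square at one of the times $\tau_0,\ldots,\tau_J$.
\end{proposition}

From now on $i$ is fixed, $\tau=\tau_i$, and $R$ is the reduced matrix at time $\tau$.

\subsection{A rank formula}

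Let $B$ be an integer matrix whose squared entries sum to $O(n)$. The product of the squares of its nonzero singular values is a positive integer. Hence, as in \cite{Luck},
\begin{equation}\label{luck}
\#\{\text{singular values in }(0,\xi]\}\le Cn/\log(1/\xi),\qquad 0<\xi<1 .
\end{equation}
If the graphs of such matrices, with signs $\pm1$ on their edges, converge locally to a Galton--Watson tree, then their singular value distributions converge \cite{BLS}. The limit does not depend on the signs, since on a tree they can be removed by changing the signs of rows and columns. By \eqref{luck}, the limiting rank also depends only on the tree.

We may therefore apply the rank formula of \cite{CEGHR}, which is proved there for random bipartite graphs with prescribed degree laws having a finite moment of order greater than two. Let $D(x)$ and $K(x)$ be the limits of $n^{-1}\sum x^{\deg}$ over the columns and over the rows. The formula states that $n^{-1}\dim\ker B\to\max_{[0,1]}\Phi$, where
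\begin{equation}\label{Phi}
\Phi(x)=D\Big(1-\frac{K'(x)}{K'(1)}\Big)-K(1)+K(x)+(1-x)K'(x).
\end{equation}
In our trees each row has at least three legs. So $\Phi(0)=D(1)-K(1)$ and $\Phi(1)=D(0)$, and $n^{-1}\dim\ker B^\top\to\max\Phi-\Phi(0)$.

For the tree (P3) at $c=c^*$ we have $\Phi(0)=\Phi(1)=0$. Differentiating and using \eqref{pgf}, with $h=h(x)$, gives
\[
\Phi'(x)=K''(x)\big(1-x-\hat D(1-h^2)\big)=\frac{K''(x)}{1-q}\left(\frac{1-e^{-\mu h^2}}{1-e^{-\mu}}-h\right).
\]
As a function of $h$, the last bracket vanishes at $0$ and $1$, is negative near $0$, and is first convex and then concave. So $\Phi$ first decreases and then increases. Therefore
\begin{equation}\label{strict}
\Phi(x)<0\quad\text{for }0<x<1 .
\end{equation}

\subsection{Long rows}

Fix a large integer $g$. A row of $R$ is {\em long} if it comes from a tree with exactly $g$ legs in each mode. An example is a path of $3g-2$ rows whose links run cyclically through the modes. Whp there are $(b_g+o(1))n$ long rows, where $b_g>0$.

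\begin{proposition}\label{pr-long}
There is $\delta_1>0$, independent of $g$, and there are constants $C_g$, such that whp the following holds. For every set $\mathcal E$ of at most $\delta_1b_gn$ long rows and every real vector $\omega$,
\begin{equation}\label{left}
\|\omega\|_1\le C_g\Big(\|R^\top\omega\|_1+\sum_{F\text{ long},\ F\notin\mathcal E}|\omega_F|\Big).
\end{equation}
\end{proposition}

\begin{proof}
We first choose $\delta_1$, independently of $g$. We then choose $\e$ small in terms of $\delta_1$ and $g$, and finally $\xi$ small in terms of all three.

Put $t=\e b_gn$ and $m_+=c^*n+\beta t$. Here $\beta>0$ is an absolute constant so small that whp $M-N\le t/2$ at time $m_+$. Mark each long row at time $m_+$ independently with probability $\e$. Choose one observation at random from each marked component, and call the set of these observations $\Gamma$. Whp $0.9t\le|\Gamma|\le1.1t$.

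\smallskip
{\em Step 1: few dependencies avoid $\Gamma$.}
The real dependencies of $A_{m_+}$ that vanish on $\Gamma$ are those of its reduced matrix without the marked rows. The marking rule is symmetric in the modes, so this matrix again has a bipartite Galton--Watson limit. Its row function is obtained by lowering the coefficient of $x^{3g}$, and its column function by binomial thinning.

These functions depend smoothly on $\e$. Hence the function \eqref{Phi} has the form $\Phi_\e=\Phi+\e\Psi+o(\e)$, uniformly on $[0,1]$, with $\Psi$ continuous. By \eqref{strict}, its maximizers approach $\{0,1\}$ as $\e\to0$, and so
\[
\max\Phi_\e=\max\{\Phi_\e(0),\Phi_\e(1)\}+o(\e).
\]
A column becomes empty only if it loses at least three legs, so $\Phi_\e(1)=O(\e^3)$. Also $\Phi_\e(0)>0$, because $|\Gamma|$ exceeds $M-N$ by at least $0.4t$. Thus $\max\Phi_\e-\Phi_\e(0)=o(\e)$. For small $\e$, whp the dependencies that vanish on $\Gamma$ form a space of dimension at most $\delta_1t$.

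\smallskip
{\em Step 2: the latest observations meet all large level sets.}
Let $\Lambda$ consist of the last $s=\beta t/2$ observations up to time $m_+$. Whp they all come after $\tau$. Given the unordered observations and $\Gamma$, the set $\Lambda$ is a uniform subset of size $s$.

Choose a set $\Gamma'\subset\Gamma$ with $|\Gamma\setminus\Gamma'|\le3\delta_1t$, a set $Z_1$ of at most $\xi n$ columns, and a set $Z_2$ of at most $\xi n$ rows. Let $A'$ be $A_{m_+}$ without the rows $\Gamma'$ and the columns $Z_1$. Let $E$ be the span of the eigenvectors of $A'A'^\top$ with eigenvalues at most $\xi^2$. By Step 1 and \eqref{luck}, we have $\dim E\le5\delta_1t$. Consider the sets of rows of $A'$ of the form
\begin{equation}\label{level}
\{e\notin Z_2:\ |w_e|\ge1\},\qquad w\in E .
\end{equation}
On any $2s$ rows, their traces are determined by the sign patterns of $4s$ affine functions on $E$. Counting also the choices of $\Gamma',Z_1,Z_2$, the total number of traces is at most
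\[
\Pi=\exp\big(C\delta_1\log(1/\delta_1)\,t+C\xi\log(1/\xi)\,n\big),
\]
with $C$ independent of $g$.

By \cite{BEHW}, the probability that $s\ge 8/\rho$ independent samples miss some member of density at least $\rho$ in such a family is at most $2\Pi\,2^{-\rho s/2}$. Sampling without replacement can only lower this probability. Take $\rho=\delta/6$. For a small absolute constant $\delta_1$ and small $\xi$, the bound tends to zero. So whp $\Lambda$ meets every set \eqref{level} of size at least $\delta n/2$.

\smallskip
{\em Step 3: there are no approximate dependencies avoiding $\Lambda\cup\Gamma'$.}
We claim that for each $\Gamma'$ as above, every $v$ vanishing on $\Lambda\cup\Gamma'$ satisfies
\begin{equation}\label{wide}
\|A_{m_+}^\top v\|_1\ge\xi^4\|v\|_1 .
\end{equation}
Suppose not, and normalize $\|v\|_1=n$. By Proposition \ref{pr-spread}, at least $\delta n$ coordinates satisfy $|v_e|\ge2\lambda_0$, for an absolute constant $\lambda_0>0$.

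Let $Z_1$ be the set of columns at which $|A_{m_+}^\top v|>\xi^3$. Then $|Z_1|\le\xi n$ and $\|A'^\top v\|_2^2\le\xi^7n$. The projection $w$ of $v$ on $E$ therefore satisfies $\|v-w\|_2^2\le\xi^5n$. Let $Z_2$ be the set of rows at which $|v-w|\ge\xi^2$, so that $|Z_2|\le\xi n$. The set \eqref{level} for $w/\lambda_0$ has size at least $(\delta-\xi)n$ and misses $\Lambda$. This contradicts Step 2.

\smallskip
{\em Step 4: conclusion.}
Between the times $m_+$ and $\tau$ the core loses $O(t)$ rows, by \eqref{size}. A long row survives unless its component loses a row or one of its heavy columns becomes a link. So all but $O(t)$ long rows at time $m_+$ are long rows of $R$.

If some $\mathcal E$ violates \eqref{left}, choose one without looking at the marks. Whp at most $3\delta_1t$ marked rows either belong to $\mathcal E$ or fail to survive. Let $\Gamma'$ represent the other marked rows. Apply \eqref{wide} to the lift $\tilde\omega$ with its coordinates on $\Gamma'$ set to zero. By \eqref{lift}, this yields \eqref{left} with $C_g=4\xi^{-4}$. So whp no violating set exists.
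\end{proof}

\section{The number of complex solutions}\label{sec-count}

\subsection{Small singular values}

For a matrix $B$ formed by rows of $R$, let $n_B(\eta)$ be the number of eigenvalues at most $\eta^2$ of $B^\top B$ on the orthogonal complement of the gauge space.

\begin{proposition}\label{pr-small}
For every $\zeta>0$ there is $k_0$ such that the following holds with probability at least $1-\zeta-o(1)$. If $R$ is square, then $n_R(n^{-3})=0$ and
\[
n_R(8^{-k})\le2^{1-k}n\qquad\text{for }k_0\le k\le\tfrac12\log_2n .
\]
\end{proposition}

\begin{proof}
We show that a failure forces a fixed fraction of the long rows into an event of probability $O(g^{-1/2})$.

\smallskip
{\em Step 1: choice of a scale.}
Let $\vartheta$ be uniform on $[1,2]$ and independent of everything else. We use two rules that assign a number $j$ to a matrix $B$. The first rule takes $j=1$. The second takes $j=2^{-k}n$, where $k$ is the least integer in the stated range with $n_B(8^{-k})\ge\vartheta2^{-k}n$, if there is one. In both cases put $\eta=(j/n)^3$.

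Let $R_F$ be $R$ without the row $F$. By interlacing, $n_{R_F}-n_R\in\{0,1\}$. Whp no number $\vartheta2^{-k}n$ is within one of $n_R(8^{-k})$, and then each rule gives the same answer for $R$ and for all $R_F$. It suffices to bound, for each rule, the probability that $R$ is square, $j$ is defined, and $n_R(\eta)\ge j$. Assume this event, together with the conclusions of Propositions \ref{pr-spread} and \ref{pr-long}.

\smallskip
{\em Step 2: many long rows take part in approximate dependencies.}
Put $j_1=n_R(\eta)$. Since $R$ is square, it has $j_1$ orthonormal left singular vectors with singular values at most $\eta$. Let $W_F\in\bbr^{j_1}$ list their coordinates at the row $F$. Then $\sum_F\|W_F\|\ge\sum_F\|W_F\|^2=j_1$.

Let $\mathcal E$ be the set of long rows with $\|W_F\|\ge\theta_gj/n$, where $\theta_g>0$ is small in terms of $C_g$. Suppose that $|\mathcal E|\le\delta_1b_gn$. Applying \eqref{left} to a standard Gaussian combination of the singular vectors and taking expectations, we get
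\[
j_1\le C_g\big(\eta\sqrt{3nj_1}+3\theta_gj\big).
\]
This is false if $\theta_g$ is small and $k_0$ and $n$ are large. Hence $|\mathcal E|>\delta_1b_gn$.

For a long row $F$, take an orthonormal basis of the eigenvectors counted by $j_2=n_{R_F}(\eta)\ge j$. Let $U_v\in\bbr^{j_2}$ list their coordinates at the column $v$. The array $U$ depends only on $R_F$ and $\vartheta$.

Let $F\in\mathcal E$. There is a unit vector $\omega$ with $\omega_F=\|W_F\|$ and $\|R^\top\omega\|_2\le\eta$. For each unit vector $u$ in the span of the chosen basis,
\[
|\omega_F(Ru)_F|\le|\omega^\top Ru|+\|R_Fu\|_2\le2\eta .
\]
Put $\lambda=\theta j/n$, with an absolute constant $\theta>0$ to be chosen in Step 3. For large $k_0$ and $n$ we obtain
\begin{equation}\label{near}
\|(RU)_F\|\le\frac{2\eta n}{\theta_gj}<\frac\lambda2 .
\end{equation}

\smallskip
{\em Step 3: the array $U$ is not nearly constant.}
We claim that \eqref{near} implies the following property of $R_F$.
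\begin{itemize}
\item[(S)] In some mode, every closed ball of radius $\lambda$ misses at least $\delta n/3$ of the points $U_v$.
\end{itemize}
Suppose not, and let $y_1,y_2,y_3$ be the centers of balls that miss fewer points. There are $\Omega(n)$ one-row components. By (P2) we may take $\delta$ so small that half of them avoid all the missed columns. On one of these, $RU$ has norm at most $C\eta\sqrt{j_2/n}$. Thus
\[
\|y_1+y_2+y_3\|\le3\lambda+C\eta\sqrt{j_2/n}.
\]
Move $y_3$ so that the sum becomes zero, and let $y$ be the resulting gauge array. By \eqref{spread} and \eqref{near},
\[
\|U-y\|_1\le C\big(\eta\sqrt{nj_2}+n\lambda\big)<j_2,
\]
provided $\theta$ is small and $k_0$ and $n$ are large. On the other hand, $\|U_v\|\le1$ and $U$ is orthogonal to the gauge space. So $\|U-y\|_1\ge\sum_v\langle U_v-y_v,U_v\rangle=j_2$. This contradiction proves (S).

\smallskip
{\em Step 4: resampling a long row.}
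We now drop the assumptions made in Step 1. Condition on $\vartheta$, on the components, and on the set of heavy columns. In each mode, the map from legs to heavy columns is uniform among the maps whose fibers all have size at least three.

Fix a long row $F$, and reveal all legs outside $F$. This determines $R_F$, and with it $j$, $U$ and the truth of (S). Call a leg of $F$ {\em free} if its column has at least three legs outside $F$. Reveal which legs are free, and reveal the columns of the other legs. The free legs are then independent. Each is uniform on a set that contains all but at most $g$ heavy columns of its mode.

By local convergence, for a typical long row the number of free legs in each mode is asymptotically binomial with parameters $g$ and an absolute constant $\pi>0$. Hence whp all but a fraction $C/g$ of the long rows have at least $\pi g/2$ free legs in each mode.

Suppose that $F$ has this many free legs and that (S) holds. Generate each free leg in the mode given by (S) by drawing two columns and choosing one of them with a fair coin. Except with probability $C/g$, there are $\Omega(g)$ pairs whose two points $U_v$ are more than $\lambda$ apart.

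Kleitman's theorem \cite{Kle} states that, given $l$ vectors of norm at least $\lambda$, at most $\binom{l}{\lfloor l/2\rfloor}$ of their subset sums lie in an open ball of radius $\lambda/2$. The vector $(RU)_F$ is a signed sum of the points $U_v$ at the legs of $F$. So $\|(RU)_F\|<\lambda/2$ has conditional probability at most $C/\sqrt g$, with $C$ independent of $g$.

By Steps 2 and 3, the event of Step 1 makes more than $\delta_1b_gn$ long rows satisfy both (S) and $\|(RU)_F\|<\lambda/2$. By Markov's inequality, this has probability at most $C/(\delta_1\sqrt g)+o(1)$. Since $\delta_1$ does not depend on $g$, we can choose $g$, and then $k_0$, to make the total for the two rules less than $\zeta$.
\end{proof}

\subsection{The exponential rate}

Let $\sigma_1^2,\sigma_2^2,\ldots$ be the eigenvalues of $RR^\top$. By (P3), the measure $n^{-1}\sum_l\delta_{\sigma_l}$ converges in probability to a finite measure $\nu$ determined by the critical tree. We have $\sum_l\sigma_l^2=O(n)$ whp. On the event of Proposition \ref{pr-small}, if $R$ is square and $k\ge k_0$ is fixed, then
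\[
\sum_{\sigma_l\le8^{-k}}\log(1/\sigma_l)\le Ck2^{-k}n+O(\sqrt n\log n).
\]
By Proposition \ref{pr-square}, for a suitable $J$ this situation occurs at one of $\tau_0,\ldots,\tau_J$ with probability bounded away from zero. So $\nu$ has no atom at zero, and the logarithm is integrable with respect to $\nu$. Define
\begin{equation}\label{gamma}
\gamma=\int\log\sigma\;d\nu(\sigma).
\end{equation}
Since $\zeta$ is arbitrary, whp a square $R$ has independent rows and $\prod_l\sigma_l=e^{(\gamma+o(1))n}$.

This product is the covolume of the row lattice. The index of the row lattice in its saturation is $|T(R)|$. The saturation has the same covolume as its orthogonal lattice, which consists of the integer gauge vectors. That covolume lies between $1$ and $Cn$. Hence whp
\begin{equation}\label{rate}
R\text{ square}\quad\Longrightarrow\quad|T(R)|=e^{(\gamma+o(1))n}.
\end{equation}

\begin{proposition}\label{pr-pos}
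The constant $\gamma$ is positive.
\end{proposition}

\begin{proof}
For $z>0$ put $\gamma_z=\frac12\int\log(z+\sigma^2)\,d\nu$. Then $\gamma_z\to\gamma$ as $z\to0$. Take a sequence of square reduced matrices with independent rows that satisfy (P2), (P3) and Proposition \ref{pr-spread}. Let $\tilde R$ be obtained by giving each leg an arbitrary sign. For every choice of signs,
\[
n^{-1}\log\det(zI+\tilde R\tilde R^\top)\to2\gamma_z .
\]
For independent uniform signs, the expected determinant equals the sum of $z^{\#\text{unmatched rows}}$ over all matchings of the graph of $R$ (cf.\ \cite{GG}). We bound this sum from below.

Since the rows are independent, some matching covers all of them. Define a directed graph on the matched columns, with an arc from $v$ to the partner of each row adjacent to $v$. Every vertex has a loop. By Proposition \ref{pr-spread}, every set $S$ of size at most $\delta n$ has at least $1.9|S|$ out-neighbors.

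Let $Z$ be a set of at most $\delta n/5$ vertices. Choose a maximal set $S_0$ outside $Z$, of size at most $\delta n$, with at most $1.4|S_0|$ out-neighbors outside $Z$. Then $|S_0|\le2|Z|$. By maximality, after $Z\cup S_0$ is removed, all sets of size at most $\delta n/2$ expand by a factor at least $1.4$. So for fixed $\ell$ and large $n$, at least $1.4^\ell$ paths of length at most $\ell$ start at the first remaining vertex and avoid $Z$.

Choose $\delta n/(5\ell+5)$ disjoint paths successively in this way, taking for $Z$ the vertices already used. Shift the matching along each path. This leaves one row unmatched for each path, and different sequences of choices give different matchings. Therefore
\[
2\gamma_z\ge\frac{\delta}{5(\ell+1)}\,(\ell\log1.4+\log z).
\]
Letting $\ell\to\infty$ and then $z\to0$ gives $\gamma\ge(\delta/10)\log1.4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
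Use Proposition \ref{pr-square} and \eqref{rate}, and let $J$ grow slowly. Whp there is a time $\tau=c^*n+o(n)$ at which $R$ is square, has independent rows, and satisfies $|T(R)|=e^{(\gamma+o(1))n}$. By Proposition \ref{pr-red} and (P1), the same estimate holds for $|T_\tau|$.

Let $I_1,I_2,I_3$ be the sets of heavy columns at that time. Their densities tend to $1-e^{-\mu}(1+\mu+\mu^2/2)\approx0.364$. The real kernel of $R$ is the gauge space. So, by Proposition \ref{pr-red}, the solutions have exactly $|T(R)|$ restrictions to $I_1\times I_2\times I_3$.

Each restriction is obtained from $Q$ by multiplying its entries by roots of unity. For real $Q$, a real restriction therefore comes from a vector in the kernel of $R$ over $GF(2)$. By \eqref{lift} and \eqref{null}, this kernel has dimension $o(n)$.

It remains to bound $|T_m|$ at the other times. The rows of $A_\tau$ are independent, so $T_m$ embeds in $T_\tau$ for $m\le\tau$.

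Next let $m_0$ be a time at which (P1) holds and the real kernel of the reduced matrix is the gauge space. Let $m\ge m_0$, and suppose that the core gains $w$ columns between these times. Consider the integer vectors on the later core that are annihilated by the earlier core. They have a basis consisting of two gauge vectors, the alternating vectors of the $Y$ even cycles, and $w$ unit vectors.

This basis gives coordinates on the quotient by the saturation of the earlier row lattice. In these coordinates each row of the later core has bounded norm. Hadamard's inequality gives
\begin{equation}\label{growth}
|T_m|\le|T_{m_0}|\,C^{\,w+Y+2},
\end{equation}
with an absolute constant $C$.

Given $\e>0$, choose finitely many densities above $c^*$ so that whp the core gains at most $\e n$ columns from $\tau$ to the first of them, between consecutive ones, and after the last. This is possible because $\bar N$ is continuous and tends to $3$. By the proof of part (iii), each of these densities can serve as $m_0$, with $|T_{m_0}|=e^{o(n)}$. The time $\tau$ can also serve as $m_0$. Now \eqref{growth} gives $\max_m|T_m|\le e^{(\gamma+O(\e))n}$ whp.
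\end{proof}

\section{Concluding remarks}

The examples of \cite{SSZ} show two kinds of nonuniqueness, and random sampling separates them. Ambiguity of signs occurs with probability bounded away from zero at every fixed density above $c^*$, and it is caused by short odd cycles. At a fixed density other than $c^*$, whp there is no ambiguity that is visible only over $\bbc$. At $c^*$ such ambiguity occurs whp, and on an exponential scale.

We have treated three way tensors with equal sides. The constant $\gamma$ is given by \eqref{gamma}, and we have no closed form for it. We have not determined the duration of the burst or the group structure of $T_m$ at its peak, and we make no claim about random simplicial complexes.

\end{document}
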